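\documentclass[reprint,aps,twocolumn]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ketbra}[1]{\ket{#1}\!\!\bra{#1}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{A direct proof that noise is resource-contextual in quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf How well a quantum channel performs depends on the classical communication available to its users. Nema, Maity, Strelchuk and Elkouss found a family of channels along which the one-way quantum and private capacities rise while the two-way capacities fall. Their result rests on two formulas for the complement of a dephrasure channel with parameters $\lambda$ and $p$: the one-way capacities are $1-\lambda(2-H(p))$ for $\lambda\leq1/2$, and the two-way capacities are $1-\lambda$ for every $\lambda$. We give a short proof of both. The one-way converse splits the channel uses at random into three sets, and the two-way converse counts product vectors. No additivity theorem, channel simulation or general converse theorem is used, and the coding theorem enters only for achievability. The same proof gives the distillable entanglement and secret key of the Choi states in the same ranges.}

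\section*{Introduction}
An upper bound on a capacity of a quantum channel has to overcome two obstacles. The sender can entangle the inputs of many channel uses, which may raise the rate~\cite{DSS}. If the receiver can talk back, she can also adapt each input to what happened earlier. The erasure channel is one of the few cases in which both obstacles have been overcome. With erasure probability $\lambda\leq1/2$, its quantum capacity is $1-2\lambda$ with one-way classical communication and $1-\lambda$ with two-way communication~\cite{BDS}.

These two numbers fall together. Nema {\it et al.}~\cite{NMSE} showed that in general the two capacities can move in opposite directions. They did so by computing the quantum and private capacities of the complement of the dephrasure channel~\cite{LLS,SG}.

Their computation combines several general theories. For the one-way capacities they construct a degrading map, and then invoke the additivity theorem of Devetak and Shor~\cite{DS} and Smith's theorem on private capacity~\cite{Smith}. They find the best input from concavity and two Pauli symmetries. For the two-way capacities they use teleportation simulation and the relative entropy of entanglement~\cite{PLOB,WTB}, a bound which rests on the theory of private states~\cite{HHHO}. The statement for states needs further results on degradable states~\cite{LDS,NMSE}. The other routes to the two-way converse that we know also pass through a general theorem, on squashed entanglement~\cite{TGW}, on entanglement cost~\cite{BBCW,CMH}, or on the reduction of adaptive protocols to state distillation~\cite{SW}.

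Here we bound the key produced by an arbitrary protocol directly. One argument treats one-way protocols for $\lambda\leq1/2$, and another treats two-way protocols for all $\lambda$. Every converse that is needed, quantum or private, for channels or for states, is a special case of these two.

Both arguments adapt earlier ideas. The split into three sets comes from the entropic proof of the quantum Singleton bound~\cite{CC,Cerf,GHW}, and it is the form that degradability takes in our proof. Writing coherent information as a conditional entropy is due to Devetak and Shor~\cite{DS}, and using its positivity to control private information goes back to~\cite{Smith,Watanabe}. Counting product vectors is the method of Yao and Kremer in communication complexity~\cite{Yao,Kremer}. Conditioning on the eavesdropper's record is standard in classical key agreement~\cite{Maurer,AC}. The channel and the theorem are those of~\cite{NMSE}. Our contribution is the proof.

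\section*{Results}
All systems are finite dimensional and logarithms are in base two. We write $H(A)$ for the von Neumann entropy of a system, $H(A|B):=H(AB)-H(B)$, and $H(p)$ for the binary entropy. Given systems $G_1,\dots,G_n$ and a set $T$ of positions, $G_T$ consists of the $G_i$ with $i\in T$, and $G^n$ consists of all of them.

In a \emph{protocol}, Alice and Bob start from a product state and use a channel $n$ times. Before, between and after these uses they perform finitely many local operations and exchange public classical messages. The protocol is \emph{one-way} if only Alice sends messages. Eve's system $W$ consists of the channel environments $E^n$ and a copy of all messages. The protocol produces $k$ bits of key with error $\epsilon$ if it ends with $k$-bit strings $M$ for Alice and $\hat M$ for Bob, and $M\hat MW$ is within trace distance $\epsilon$ of a state in which $M=\hat M$ is uniform and independent of $W$.

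The one-way and two-way private capacities $\cP$ and $\cP_\leftrightarrow$ are the suprema of the rates $k/n$ attainable with $\epsilon\to0$ as $n\to\infty$. The quantum capacities $\cQ$ and $\cQ_\leftrightarrow$ are defined likewise, with $k$ maximally entangled qubit pairs (ebits) as the target. By the one-time pad and teleportation, these are also the optimal rates for sending private bits and qubits. If the channel uses are replaced by $n$ copies of a state whose purification Eve holds, one obtains the distillable key $K_\rightarrow,K_\leftrightarrow$ and the distillable entanglement $D_\rightarrow,D_\leftrightarrow$.

{\bf The channel and its capacities.--} For $\lambda,p\in[0,1]$ and $x\in\{0,1\}$ put $\ket{\varphi_x}:=\sqrt{1-p}\ket0+(-1)^x\sqrt p\ket1$. The channel of~\cite{NMSE} maps a qubit $A$ to a system $B$ by
\begin{equation}\label{eq:channel}
\cN_{\lambda,p}(\rho):=(1-\lambda)\rho\,\oplus\,\lambda\sum_{x}\bra x\rho\ket x\ketbra{\varphi_x}.
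\end{equation}
Its Choi state is the result of sending half of an ebit through it. Below, $\cQ$ and $\cP$ refer to this channel, and $D$ and $K$ to its Choi state.

\begin{theorem}[Nema {\it et al.}~\cite{NMSE}]\label{thm:main}
Let $p\in[0,1]$. For $\lambda\in[0,1/2]$,
\begin{equation}\label{eq:one}
\cQ=\cP=D_\rightarrow=K_\rightarrow=1-\lambda(2-H(p)).
\end{equation}
For $\lambda\in[0,1]$,
\begin{equation}\label{eq:two}
\cQ_\leftrightarrow=\cP_\leftrightarrow=D_\leftrightarrow=K_\leftrightarrow=1-\lambda.
\end{equation}
\end{theorem}

{\bf Families with opposite behaviour.--} A suitable choice of $\lambda$ shows the effect without any calculus.

\begin{corollary}\label{cor:family}
Let $\lambda=(2+H(p))/6$. As $p$ runs from $0$ to $1/2$, the four one-way rates increase strictly and the four two-way rates decrease strictly. They meet at $p=1/2$.
\end{corollary}

Indeed, $h=H(p)$ increases from $0$ to $1$, so $\lambda\leq1/2$. The values in \eqref{eq:one} and \eqref{eq:two} are then $(2+h^2)/6$ and $(4-h)/6$.

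The family $p=4\lambda-1$ of~\cite{NMSE} is checked in SI~\ref{si:variation}. In SI~\ref{si:beyond} we show that $\cP\leq H(p)/2$ for $\lambda\geq1/2$. This recovers the discrete family that Nema {\it et al.} obtain in that range from a continuity bound for capacities.

\section*{Discussion}
The proof shows where the effect comes from. The channel is an erasure channel together with an extra qubit $F$ that always reaches Bob. In the one-way bound, each erased position gives back the entropy of its $F$, which adds $\lambda H(p)$ to the erasure rate $1-2\lambda$. In the two-way bound, an erased position acts as a product operator whatever the states $\varphi_x$ are, so $p$ plays no role. Raising $p$ can therefore outweigh a rise in $\lambda$ for one-way communication, and never for two-way communication.

The one-way estimate holds term by term for every input on $n$ qubits. This is why no reduction to one channel use and no search for the best input are needed. Both converses use only the basic entropy properties in Facts~\ref{fact:entropy} and~\ref{fact:continuity}. As in~\cite{NMSE}, one-way achievability is taken from the general coding theorem.

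Like the original theorem, our statements concern vanishing error. Strong converses, which we do not prove, can be found in~\cite{WTB,Kondra,WildeSC}. For $\lambda>1/2$ we bound the one-way capacities without determining them. The classical wiretap analogue and the capacities of the complementary channel are separate results of~\cite{NMSE} and are not treated here.

\section*{Methods}
{\bf Quoted results.} We use three standard facts.

\begin{fact}[\cite{LR}; see also \cite{WildeBook}]\label{fact:entropy}
Entropy is subadditive, invariant under isometries, and at most the logarithm of the rank. It is concave, so it does not decrease under a mixture of unitaries. A channel acting on $B$ does not decrease $H(A|B)$ (data processing). For disjoint systems, $H(A|B)+H(A|C)\geq0$ (weak monotonicity).
\end{fact}

\begin{fact}[\cite{AF,Winter}]\label{fact:continuity}
If $\frac12\lVert\rho^{AB}-\sigma^{AB}\rVert_1\leq\epsilon\leq1$, then $|H(A|B)_\rho-H(A|B)_\sigma|\leq2\epsilon\log|A|+2$.
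\end{fact}

\begin{fact}[Hashing inequality~\cite{DW}]\label{fact:hashing}
If a state shared by Alice and Bob is purified by $E$, and $B$ is Bob's share, then $D_\rightarrow\geq H(B)-H(E)$.
\end{fact}

{\bf The channel as an erasure.} The complement of $\cN_{\lambda,p}$ is dephasing followed by erasure~\cite{LLS,SG}, and we dilate these two steps in turn. Define an isometry from $A$ to two qubits $FG$ by
\begin{equation}\label{eq:V}
V\ket x:=\ket{\varphi_x}^F\ket x^G .
\end{equation}
Equivalently, $V=\sqrt{1-p}\ket0\otimes I+\sqrt p\ket1\otimes Z$, with $Z$ the Pauli matrix. Hence, for every input:
\begin{itemize}
\item[(i)] the state of $F$ has diagonal $(1-p,p)$;
\item[(ii)] the state of $G$ is the input with $Z$ applied with probability $p$.
\end{itemize}
Apply $V$ and give $F$ to Bob. Give $G$ to Eve with probability $\lambda$ and to Bob otherwise, and let both have a flag that records the choice. If Bob has $G$ he can undo $V$. If not, he has the second term of \eqref{eq:channel}. Up to local isometries, this describes the output $B$ and the environment $E$ of $\cN_{\lambda,p}$. Over $n$ uses, $T$ denotes the set of positions at which Eve receives $G$.

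{\bf Proof of Theorem~\ref{thm:main}.} A channel use can create a copy of the Choi state, and measuring ebits gives key. Therefore
\begin{equation}\label{eq:order}
D_\rightarrow\leq\cQ\leq\cP,\qquad D_\rightarrow\leq K_\rightarrow\leq\cP,
\end{equation}
and the same holds for the two-way rates. It suffices to bound $D$ from below and $\cP$ from above.

For the maximally mixed input, $F$ is in the state $\mathrm{diag}[1-p,p]$ and $G$ is maximally mixed. Thus $H(B)=H(\lambda)+1-\lambda+\lambda H(p)$ and $H(E)=H(\lambda)+\lambda$. Fact~\ref{fact:hashing} gives, for every $\lambda$,
\begin{equation}\label{eq:lower}
D_\rightarrow\geq q:=1-2\lambda+\lambda H(p).
\end{equation}
With two-way communication Bob announces $T$. Every copy outside $T$ is an ebit, so $D_\leftrightarrow\geq1-\lambda$ by the law of large numbers.

For the upper bounds, assign to a protocol the number
\begin{equation}\label{eq:Delta}
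\Delta:=H(M|W)-H(M|\hat M).
\end{equation}
A perfect key has $\Delta=k$, so a key with error $\epsilon$ has $\Delta\geq(1-4\epsilon)k-4$ by Fact~\ref{fact:continuity}. Lemma~\ref{lem:one} in SI~\ref{si:one} shows that $\Delta\leq nq$ for one-way protocols when $\lambda\leq1/2$. Lemma~\ref{lem:two} in SI~\ref{si:two} shows that $\Delta\leq n(1-\lambda)$ for all protocols and all $\lambda$. Dividing by $n$ and letting $n\to\infty$ and $\epsilon\to0$ gives $\cP\leq q$ and $\cP_\leftrightarrow\leq1-\lambda$ in these ranges. \hfill$\square$

The values of $\cQ$ and $\cP$ in \eqref{eq:one} are the same if no classical messages are allowed. The upper bound still applies, and $H(B)-H(E)$ is achievable without assistance for both qubits and private bits~\cite{Devetak}.

\onecolumngrid
\newpage
\appendix
\begin{center}{\Large Supplemental Information}\end{center}

\section{Proof of the one-way converse for $\lambda\in[0,1/2]$}\label{si:one}

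\begin{lemma}\label{lem:one}
Let $\lambda\leq1/2$ and $q=1-2\lambda+\lambda H(p)$. Every one-way protocol with $n$ uses of $\cN_{\lambda,p}$ has $\Delta\leq nq$.
\end{lemma}
\begin{proof}
We first show that every input state $\rho$ on $A^n$ satisfies
\begin{equation}\label{eq:range}
0\leq H(B^n)-H(E^n)\leq nq .
\end{equation}
Entropies of the $F_i$ and $G_i$ refer to the state $V^{\otimes n}\rho\,(V^\dagger)^{\otimes n}$. Place each position independently in $T$, $T'$ or $R$, with probabilities $\lambda$, $\lambda$ and $1-2\lambda$, and put $C:=F^nG_R$. When Eve receives $G_T$, Bob receives $CG_{T'}$. The entropy of the flags is the same for both and cancels, so
\[
H(B^n)-H(E^n)=\Ex\bigl[H(CG_{T'})-H(G_T)\bigr]=\Ex H(C|G_{T'})=\Ex H(C|G_T).
\]
The last two equalities hold because exchanging $T$ and $T'$ changes neither the distribution nor $C$. Weak monotonicity gives $H(C|G_{T'})+H(C|G_T)\geq0$, which proves the lower bound in \eqref{eq:range}.

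For the upper bound, split $CG_{T'}$ according to the three sets. By subadditivity,
\[
H(C|G_{T'})\leq H(F_RG_R)+\sum_{i\in T}H(F_i)+\bigl[H(F_{T'}G_{T'})-H(G_{T'})\bigr]\leq|R|+|T|\,H(p)+0,
\]
where the three terms are bounded as follows:
\begin{itemize}
\item $H(F_RG_R)=H(A_R)\leq|R|$, since $V$ is an isometry;
\item $H(F_i)\leq H(p)$ by (i), since deleting the off-diagonal entries is a mixture of unitaries;
\item $H(F_{T'}G_{T'})=H(A_{T'})\leq H(G_{T'})$, since by (ii) the state of $G_{T'}$ arises from that of $A_{T'}$ by a mixture of unitaries.
\end{itemize}
The expectation of $|R|+|T|H(p)$ is $nq$, which proves \eqref{eq:range}.

In a one-way protocol Alice receives nothing, so she may perform all her operations first. She then has her key $M$, her messages $U$, and a state on $A^n$ that depends on these two classical variables. Eve holds $W=UE^n$, and Bob obtains $\hat M$ from $UB^n$. By data processing and the chain rule,
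\begin{align}
\Delta&\leq H(M|UE^n)-H(M|UB^n)\label{eq:advantage}\\
&=\bigl[H(B^n|U)-H(E^n|U)\bigr]-\bigl[H(B^n|MU)-H(E^n|MU)\bigr].\nonumber
\end{align}
Each bracket is an average of $H(B^n)-H(E^n)$ over input states, so it lies in $[0,nq]$ by \eqref{eq:range}. Their difference is at most $nq$.
\end{proof}

\section{Proof of the two-way converse for $\lambda\in[0,1]$}\label{si:two}

\begin{lemma}\label{lem:two}
Every protocol with $n$ uses of $\cN_{\lambda,p}$ has $\Delta\leq n(1-\lambda)$.
\end{lemma}
\begin{proof}
Let Alice and Bob purify their initial states locally, keep whatever they would discard, and read $M$ and $\hat M$ at the very end. Explicitly, a local step that announces $u$ and has Kraus operators $J_{u,j}$ is replaced by the step with the single operator $\sum_jJ_{u,j}\otimes\ket j$ for each $u$. The new register stays unused in the laboratory. This does not change the state of $M\hat MW$.

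Let Eve read the flags and measure each qubit $G$ that she receives in the computational basis. Nobody else acts on her systems, so we may suppose that she does so on receipt. Let $Y$ be her classical record, which consists of the messages, the set $T$ and her outcomes.

Fix a value of $Y$. The state of the two laboratories before the final readings is then pure. Up to normalization, it is obtained from a product vector by a sequence of operators of three kinds:
\begin{itemize}
\item a local step applies an operator to one laboratory;
\item a channel use in $T$, with outcome $x$ for Eve, applies the product operator $\bra x^A\otimes\ket{\varphi_x}^B$;
\item a channel use outside $T$ applies $\bra0^A\otimes\ket0^B+\bra1^A\otimes\ket1^B$, a sum of two product operators.
\end{itemize}
The state is therefore a sum of at most $2^{n-|T|}$ product vectors. Hence the state of Bob's laboratory $L$ has rank at most $2^{n-|T|}$. Alice's reading of $M$ does not change this marginal.

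Since $Y$ is obtained from $W$ and $\hat M$ from $L$, data processing gives
\[
\Delta\leq H(M|Y)-H(M|LY)=H(L|Y)-H(L|MY)\overset{a}{\leq}H(L|Y)\leq n-\Ex|T|\overset{b}{=}n(1-\lambda).
\]
Here (a) holds because $M$ and $Y$ are classical, and (b) holds because each use falls in $T$ with probability $\lambda$, whatever its input.
\end{proof}

\section{Variation of the capacities along $p=4\lambda-1$}\label{si:variation}
The first example in~\cite{NMSE} takes $p=4\lambda-1$ with $\lambda\in[1/4,5/16]$, so that $p\in[0,1/4]$. The two-way value $1-\lambda$ decreases strictly. The one-way value $q$ is continuous, and for $0<p\leq1/4$,
\[
\frac{\mathrm dq}{\mathrm d\lambda}=H(p)-2+(1+p)\log\frac{1-p}{p}=\log\frac1{4p}+2p\log\frac{1-p}{p}>0 .
\]
So $q$ increases strictly on the whole interval.

The second example in the arXiv text of~\cite{NMSE} is printed as $\lambda=p/\log p$, which is negative as it stands. It is meant to show a family in which the two capacities meet at $p=1/2$. Corollary~\ref{cor:family} provides such a family.

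\section{A discrete family with $\lambda>1/2$}\label{si:beyond}

\begin{proposition}\label{prop:beyond}
If $\lambda\geq1/2$, then $\cP(\cN_{\lambda,p})\leq H(p)/2$. Moreover, every $p_1\in(0,1/16]$ starts a sequence $p_1>p_2>\dots>0$ such that, along the channels $\cN_{1/2+p_j,\,p_j}$, the four one-way rates decrease strictly with $j$ and the four two-way rates increase strictly.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:advantage} holds for every $\lambda$. Fix Alice's operations and compare $\lambda\geq1/2$ with $1/2$. Bob's output at $\lambda$ is obtained from his output at $1/2$ by discarding each $G$ he holds with probability $2\lambda-1$ and updating the flag. In the same way, Eve's output at $1/2$ is obtained from her output at $\lambda$ by discarding each $G$ she holds with probability $1-1/(2\lambda)$. By data processing, the right side of \eqref{eq:advantage} is at most its value at $\lambda=1/2$. The proof of Lemma~\ref{lem:one} bounds that value by $nH(p)/2$, so $\cP\leq H(p)/2$.

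Now let $\lambda=1/2+p$ with $0<p\leq1/16$. Then $H(p)\geq p\log(1/p)\geq4p$, so $q=H(p)/2-2p+pH(p)\geq pH(p)$. By \eqref{eq:order} and \eqref{eq:lower}, all four one-way rates lie in the interval $[\,pH(p),\,H(p)/2\,]$. Choose $p_{j+1}\in(0,p_j)$ so small that $H(p_{j+1})/2<p_jH(p_j)$. Each interval then lies strictly below the previous one. The two-way rates equal $1/2-p_j$ by \eqref{eq:two}, and so they increase strictly.
\end{proof}

\end{document}
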